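# On the Spatial Adaptivity of the Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The support vector machine (SVM) aims at the Bayes rule rather than at the conditional probability $p(x)$, which is usually counted against it when probabilities are wanted. Kernel methods are also often thought unable to adapt to functions whose smoothness varies from place to place. We show that the first property overcomes the second limitation. We estimate $p(x)$ by training cost-weighted SVMs with a common kernel and a common penalty, and recording the fraction that vote positive at $x$. The responses are bounded, and the design density on the unit cube of $R^d$ is bounded away from zero and infinity.

With an inverse multiquadric kernel for $d\le 3$, or a dyadic kernel for any $d$, the error at every point is within a logarithmic factor of the best local balance between oscillation and noise. The kernel and the penalty depend on the sample size but not on $p$, and no smoothness is assumed. It follows that the estimator is minimax, up to logarithms, over functions of bounded variation in every $L_q$ norm, $1\le q<\infty$. Linear estimators, including kernel ridge regression with any kernel, miss the $L_2$ rate by a power of the sample size. We also show that, after an affine rescaling of the responses, every kernel whose Hilbert space is a Sobolev space beats all linear estimators on this class by a power of the sample size. Applied to the residuals of a linear fit, the method is nearly minimax in $L_2$ over Besov balls of any smoothness $s>1$ with integrability index at least $\max\{1,2d/(d+2)\}$.

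**Key Words and Phrases:** Support Vector Machine, Bayes Rule, Spatial Adaptation, Bounded Variation, Linear Estimator, Reproducing Kernel Hilbert Space, Maximum Principle.

## 1 Introduction

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)$ with $X\in\Omega=[0,1)^d$ and $Y\in[0,1]$. Let $p(x)=E(Y\mid X=x)$. In binary classification $Y$ is the indicator of the positive class, and $p$ is the conditional class probability.

Lin (2000) asked for theory showing a quantitative advantage of the SVM over methods based on regression or density estimation. He argued that those methods are tied to a fixed order of smoothness, while the SVM copes with discontinuity because its target is only the sign of $p-1/2$. In this paper we show that the advantage is a power of $n$, and that it is present even in the regression problem itself.

### 1.1 The Bayes Rules for Unequal Costs

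Suppose a false positive costs $c\in[0,1]$ and a false negative costs $1-c$. The Bayes rule is then

$$\eta_c(x)=\mathrm{sign}[p(x)-c],$$

where we put $\mathrm{sign}(0)=-1$. One of these rules says little about $p$, but together they determine it:

$$p(x)=\int_0^1 1\{\eta_c(x)>0\}\,dc. \tag{1}$$

A connection between integrated classification risk and squared estimation error appears already in Marron (1983). Langford and Zadrozny (2005) used (1) to reduce probability estimation to classification.

### 1.2 Common regression methods and the SVM

An estimator is called linear if it has the form $b(x)+\sum_i w_i(x)Y_i$, where $b$ and the $w_i$ may depend on the design. Smoothing splines, local averages and kernel ridge regression are linear once their tuning parameters are fixed. Linear estimators are suboptimal when $p$ has jumps or uneven smoothness (Korostelev and Tsybakov 1993; Donoho and Johnstone 1998; Sadhanala, Wang and Tibshirani 2016).

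The usual remedies are wavelet thresholding (Donoho and Johnstone 1994), local bandwidth selection (Lepski, Mammen and Spokoiny 1997), and total variation penalties (Mammen and van de Geer 1997). The lower bounds for linear estimators are also a standard argument for preferring neural networks to kernel methods (Suzuki 2019; Hayakawa and Suzuki 2020).

We keep the quadratic penalty of a kernel method. Let $K$ be a kernel with reproducing kernel Hilbert space $H_K$. The weighted SVM of Lin, Lee and Wahba (2002), taken here without intercept, uses the loss

$$L_c(y,t)=(1-c)\,y\,(1-t)_+ + c\,(1-y)\,(1+t)_+ .$$

Its solution is

$$\hat f_c=\arg\min_{f\in H_K}\ \frac1n\sum_{i=1}^n L_c(Y_i,f(X_i))+\lambda\|f\|_K^2 . \tag{2}$$

For binary labels and $c=1/2$ this is the ordinary SVM. Following (1), we put

$$\hat p(x)=\int_0^1 1\{\hat f_c(x)>0\}\,dc . \tag{3}$$

This is essentially the estimator of Wang, Shen and Liu (2008), who bracket $p(x)$ on a grid of costs. Our contribution is its analysis and the choice of kernel.

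## 2 Statements of Our Results

**Assumption 1** *The density $\mu$ of $X$ satisfies $0<D_1\le\mu(x)\le D_2<\infty$ on $\Omega$.*

Let $\ell=2^{-J}$ be the smallest power of two with $\ell^d\ge(\log n)/n$, and let $Q_j(x)$ be the half-open dyadic cube of side $2^{-j}$ containing $x$. Fix $0<\beta\le d/2$. We consider two kernels. The first is the inverse multiquadric, or rational quadratic, kernel

$$K(x,y)=(\ell^2+|x-y|^2)^{-(d-\beta)/2},\qquad\text{for which we require }\beta<2. \tag{4}$$

The second is a dyadic kernel of the pyramid match type (Grauman and Darrell 2007),

$$K(x,y)=\sum_{j=0}^J 2^{j(d-\beta)}\,1\{Q_j(x)=Q_j(y)\}. \tag{5}$$

The main case is $\beta=d/2$. It is allowed in (4) for $d\le3$, and in (5) for all $d$.

For (4) let $\rho(x,y)=|x-y|$. For (5) let $\rho(x,y)$ be the side of the smallest dyadic cube containing both points, with $\rho(x,x)=0$. Write $B(x,r)=\{y\in\Omega:\rho(x,y)\le r\}$, and define

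$$\omega(x,h)=\sup_{0<r\le h} r^{-d}\int_{B(x,r)}|p(y)-p(x)|\,dy,\qquad
\Delta(x)=\inf_{0<h\le1}\{\omega(x,h)+\lambda h^{-\beta}\}.$$

Thus $\omega$ is a local mean oscillation of the kind studied by DeVore and Sharpley (1984). Put $\lambda_n=\ell^\beta(\log n)^{1/2}$.

**Theorem 1** *Under Assumption 1, let $K$ be (4) or (5). There are constants $A$ and $C$, depending only on $d,\beta,D_1,D_2$, such that the following holds for every measurable $p$ and $n\ge3$ with probability at least $1-n^{-2}$. For all $\lambda\ge A\lambda_n$, all $x\in\Omega$ and all $c\in[0,1]$,*

$$|p(x)-c|>C\Delta(x)\quad\Longrightarrow\quad|\hat f_c(x)-\eta_c(x)|\le 1/2. \tag{6}$$

*Consequently $|\hat p(x)-p(x)|\le C\Delta(x)$ for all $x\in\Omega$.*

For $\beta=d/2$ and $\lambda=A\lambda_n$, the conclusion reads

$$|\hat p(x)-p(x)|\le C'\inf_{0<h\le1}\Big\{\omega(x,h)+\frac{\log n}{\sqrt{nh^d}}\Big\}\qquad\text{for all }x\in\Omega. \tag{7}$$

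Up to the logarithm, the two terms are the usual bounds on the bias and the standard deviation of an average over $B(x,h)$. So the estimator behaves as if the best bandwidth had been chosen separately at each point, although no such choice is made. Taking $\lambda=\lambda_n\log n$ removes the need to know $A$ for large $n$, at the cost of another logarithm. By (6), the integral in (3) may be replaced by an average over $\lceil\sqrt n\,\rceil$ equally spaced costs.

Theorem 1 of Lin (2000) concerns $d=1$, $c=1/2$ and the first order spline kernel, at a point where $p$ stays away from $1/2$ on a fixed interval. In (6), both the distance from the threshold and the size of the neighborhood may shrink, nearly to the limit of detectability. This is what makes (7) possible.

We turn to global errors. For $0<s\le1$ and $1\le\pi<\infty$, let $\mathcal N(s,\pi,V)$ be the set of $p:\Omega\to[0,1]$ with

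$$\int_{\Omega\cap(\Omega-t)}|p(x+t)-p(x)|^\pi dx\le V^\pi|t|^{s\pi}\qquad\text{for all }t\in R^d .$$

For $s<1$ this is a bound on the Besov seminorm of $B^s_{\pi,\infty}$. The class $BV(V)=\mathcal N(1,1,V)$ contains every $p$ of total variation at most $V$, and its members have total variation at most $dV$. Norms $\|\cdot\|_q$ refer to Lebesgue measure on $\Omega$.

**Corollary 1** *On the event of Theorem 1 the following hold.*

*(a) Let $p\in\mathcal N(s,\pi,V)$ and $1\le q<\infty$. Put $\tau=(V^\beta\lambda^s)^{1/(s+\beta)}$ and $q_0=\pi(1+s/\beta)$. Then, with $C$ independent of $V$,*

$$\|\hat p-p\|_q\le C(\log n)^{1/q}\big(\lambda+\tau^{\min\{1,\,q_0/q\}}\big).$$

*(b) Take the kernel (5) with $\beta=d/2$. For every finite partition $\Pi$ of $\Omega$ into dyadic cubes, and every $g$ constant on these cubes,*

$$\|\hat p-p\|_2^2\le C\big(\|p-g\|_2^2+\lambda^2\,\#\Pi\big).$$

*(c) If $d=1$, $\beta=1/2$ and $p$ is piecewise constant with $k$ jumps, then $\|\hat p-p\|_2^2\le C(k+1)\lambda^2\log n$.*

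Part (b) is an oracle inequality of the type known for dyadic CART (Donoho 1997). For $\beta=d/2$ and $\lambda=A\lambda_n$, part (c) gives $(k+1)(\log n)^3/n$, and part (a) gives the rate $n^{-\gamma}$ up to logarithms, where

$$\gamma=\min\Big\{\frac{s}{2s+d},\ \frac{s\pi}{dq}\Big\}.$$

The same estimator achieves this for all $s,\pi,q$ and $V$. The following lower bounds are of a standard kind. We prove them so that the comparison is made within one model.

**Proposition 1** *Let $X$ be uniform, $Y$ binary, and $V>0$ fixed.*

*(a) If $s\pi\le d$ or $q\le\pi(1+2s/d)$, every estimator $T$ satisfies $\sup_{\mathcal N(s,\pi,V)}E\|T-p\|_q^q\ge C^{-1}n^{-\gamma q}$.*

*(b) Every linear estimator $T$ satisfies $\sup_{BV(V)}E\|T-p\|_2^2\ge C^{-1}n^{-1/(d+1)}$. For $d=1$ this holds already for step functions with at most two jumps.*

Thus, up to logarithms, the squared $L_2$ error of $\hat p$ over $BV(V)$ has the minimax order, which is $n^{-2/3}$ for $d=1$ and $n^{-1/d}$ for $d\ge2$. Linear estimators cannot do better than $n^{-1/(d+1)}$. For this loss the radial kernel (4) suffices in every dimension: when $d\ge2$, take $\beta=1$ in Corollary 1(a).

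These rates over $BV(V)$ were obtained with total variation methods by del Álamo, Li and Munk (2021) in white noise, and by Hu, Green and Tibshirani (2022) for random design and $L_2$ loss. Hayakawa and Suzuki (2020) used the step functions of part (c) to separate deep networks from linear estimators.

The rate theory of the SVM mostly concerns the classification risk at one cost. See Steinwart and Scovel (2007), Blanchard, Bousquet and Massart (2008), and Cabannes and Vigogna (2023). Wang, Shen and Liu (2008) bound the $L_1$ error of their probability estimate through global entropy and approximation conditions. We know of no published result giving (7), or the minimax $L_2$ rate over $BV(V)$, for SVMs with a kernel chosen before the data are seen.

Our second theorem shows that the gain over linear estimators does not depend on the special kernels (4) and (5).

**Assumption 2** *The kernel $K$ does not depend on $n$, and $H_K$ is the Sobolev space $H^m(\Omega)$, with an equivalent norm, for some real $m>d/2$. Also $D_3\le p\le1-D_3$ for a known $D_3>0$.*

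This covers the spline and Matérn kernels, including the Laplace kernel, for which $m=(d+1)/2$. The condition on $p$ can always be arranged with $D_3=1/4$: replace $Y$ by $(1+2Y)/4$, and undo this map at the end. Under Assumption 2 we use only the relevant costs, and put

$$\tilde p(x)=D_3+\int_{D_3}^{1-D_3}1\{\hat f_c(x)>0\}\,dc .$$

**Theorem 2** *Under Assumptions 1 and 2, let*

$$\kappa=\max\Big\{1-\frac d{4m},\ \frac d{2m}\Big\}<1,\qquad \lambda=\Big(\frac{\log n}{n}\Big)^{2m/(d+\kappa)} .$$

*For each $V>0$ there is a constant $C$ such that, for all large $n$, uniformly over the $p\in BV(V)$ satisfying Assumption 2,*

$$E\|\tilde p-p\|_2^2\le C\,(\log n)\Big(\frac{\log n}{n}\Big)^{1/(d+\kappa)} .$$

Since $\kappa<1$, this is always better than the bound of Proposition 1(b) by a power of $n$. For example, Lin's space $H^1$ on an interval has $d=m=1$. There the rate is $n^{-4/7}$ up to logarithms, while the linear rate is at best $n^{-1/2}$.

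Smoothness above one can be handled by first subtracting a linear fit. Let $s>1$, fix an integer $k\ge s$, and suppose we have two independent samples of size $n$.

1. From the first sample, fit by least squares a polynomial of degree at most $k$ in each variable on every dyadic cube of side $h$, where $h$ is of order $n^{-1/(2s+d)}$. Average the fitted values at shared nodes of the grid of mesh $h/k$, and interpolate on each cube. This gives a continuous linear estimator $\hat g$.
2. Put $M=1+\sup|\hat g|$. Compute (3) from the second sample with responses $(Y_i-\hat g(X_i)+M)/(2M)$, with $\beta=d/2$ and $\lambda=A\lambda_n$. Call the result $\hat p_1$.
3. Let $\check p$ be $\hat g+M(2\hat p_1-1)$, truncated to $[0,1]$.

**Theorem 3** *Under Assumption 1, use the kernel (5), or the kernel (4) if $d\le3$. Let $s>1$ and $\pi\ge\max\{1,2d/(d+2)\}$. Uniformly over $[0,1]$-valued $p$ in a fixed ball of $B^s_{\pi,\infty}(\Omega)$,*

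$$E\|\check p-p\|_2^2\le C(\log n)^3\,n^{-2s/(2s+d)} .$$

This is the minimax rate up to the logarithm. The allowed range of $\pi$ always includes values below 2. For $d=1$ it includes all $\pi\ge1$, and $\pi<2$ is where Donoho and Johnstone (1998) showed linear estimators to be suboptimal.

## 3 Discussion

A rough calculation explains Theorem 1. Consider a feature of $p$ of width $h$ and height $t$. In ridge regression, the gain from fitting it and the penalty for doing so are both proportional to $t^2$. Whether it is fitted therefore depends on $h$ alone, and the method has a single bandwidth.

The SVM only has to move from $-1$ to $1$, whatever $t$ is. It gains about $th^d$ and pays about $\lambda h^{d-\beta}$. So it follows the feature when $t$ exceeds a multiple of $\lambda h^{-\beta}$. For $\beta=d/2$ and $\lambda$ near $n^{-1/2}$, this is the noise level $(nh^d)^{-1/2}$ at all scales at once. The corners of the hinge loss do the work of thresholding.

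There is an analogy with total variation denoising, which splits into one binary problem for each level set (Chambolle 2005). There the penalty on a level set is its perimeter. Our results show that a squared Hilbert norm is enough.

The results have limits. The responses are bounded, and the logarithmic factors are not claimed to be sharp. Theorem 1 adapts to smoothness up to order one, and the preliminary fit in Theorem 3 uses the value of $s$. Our proof for the radial kernel needs $\beta<2$, so (7) remains open for that kernel when $d\ge4$. We also do not know whether the exponent in Theorem 2 is the best possible for Sobolev kernels.

## 4 The Proof of Our Results

The letter $C$ denotes constants that may change from line to line. They depend only on the fixed parameters of the statement being proved. We write $a\sim b$ if $C^{-1}a\le b\le Ca$, and $|Q|$ for the volume of $Q$.

We treat (4) and (5) together. For (4), let $S=R^d$ and $G(x,y)=|x-y|^{\beta-d}$. For (5), let $S=\Omega$ and let $G$ be the sum (5) extended over all $j\ge0$. In both cases

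$$0\le G(x,y)\le C\rho(x,y)^{\beta-d}. \tag{8}$$

Write $G\phi(x)=\int_S G(x,y)\phi(y)\,dy$, and extend $\mu$ by zero outside $\Omega$.

The first lemma is the complete maximum principle of potential theory; see Landkof (1972) for Riesz kernels. It plays the role of the truncation argument in Lin (2000). We include the short proof.

**Lemma 4.1** *Let $\phi$ be a bounded measurable function on $S$ with bounded support, and let $a\ge0$. If $G\phi\le a$ on $\{\phi>0\}$, then $G\phi\le a$ on $S$.*

**Proof:** Put $u=G\phi$ and $v=(u-a')_+$, where $a'>a$. Then $\phi v\le0$ everywhere. It suffices to show that $v=0$.

For (4), $u$ is continuous and vanishes at infinity, so $v$ has compact support. Consider the form

$$\mathcal D(u,v)=\iint\frac{[u(x)-u(y)][v(x)-v(y)]}{|x-y|^{d+\beta}}\,dx\,dy .$$

Since $\beta<2$, its Fourier symbol is a positive multiple of $|\xi|^\beta$. The symbol of $G$ is a positive multiple of $|\xi|^{-\beta}$, which is locally integrable. Hence $\mathcal D(u,u)<\infty$, and $\mathcal D(u,v)$ is a positive multiple of $\int\phi v$. Comparing integrands gives $\mathcal D(v,v)\le\mathcal D(u,v)\le0$. So $v=0$.

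For (5), let $E_j$ denote averaging over the dyadic cubes of side $2^{-j}$, with $E_{-1}=0$. Then $G=\sum_{j\ge0}2^{-j\beta}E_j$, which acts on the range of $E_k-E_{k-1}$ as multiplication by $2^{-k\beta}/(1-2^{-\beta})$. Therefore, with convergence in $L_2$,

$$\frac{\phi}{1-2^{-\beta}}=u+\sum_{j\ge0}\big(2^{(j+1)\beta}-2^{j\beta}\big)(u-E_ju).$$

As $v$ is a nondecreasing function of $u$, we have $\int(u-E_ju)v\ge0$ for every $j$. Thus $\int v^2\le\int uv\le0$, and $u\le a'$ almost everywhere. Finally $u$ is a uniform limit of dyadic step functions, so $u(x)=\lim_j E_ju(x)\le a'$ at every $x$. △

**Lemma 4.2** *For each $\theta\in(0,1)$ there is a constant $C_\theta$ with the following property. For all $x\in\Omega$ and $0<r\le1$ there is a function $\zeta$ such that $0\le\zeta\le C_\theta r^{-\beta}1_{B(x,r)}$ and*

$$G\zeta\le1\ \text{on }S,\qquad G\zeta(x)\ge1-\theta,\qquad G\zeta\le\theta\ \text{on }\Omega\setminus B(x,r).$$

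**Proof:** Let $b<1/2$ be a small positive number, to be chosen depending on $\theta$.

For (5), let $Q$ be the dyadic cube $B(x,br)$. The function $G1_Q(y)=\sum_j2^{j(d-\beta)}|Q\cap Q_j(y)|$ attains its maximum at $x$, and $G1_Q(x)\ge(br/2)^\beta$. Take $\zeta=1_Q/G1_Q(x)$.

For (4), let $\zeta_0(z)=|z-x|^{-\beta}$ on $\{z\in\Omega:b^2r\le|z-x|\le br\}$, and zero elsewhere. At least a fraction $2^{-d}$ of each sphere about $x$ of radius below $1/2$ lies in $\Omega$. Hence $I:=G\zeta_0(x)\ge C^{-1}\log(1/b)$.

Let $|y-x|=t>0$. By scaling, the region $|z-x|\le2t$ contributes at most $C$ to $G\zeta_0(y)$. On the remaining region,

$$G(y,z)\le G(x,z)\,(1+Ct/|z-x|),$$

so that region contributes at most $I+C$. Thus $G\zeta_0\le I+C'$ everywhere, with $C'\ge1$ independent of $b$. Take $\zeta=\zeta_0/(I+C')$. Then $G\zeta(x)\ge1-\theta$ for small $b$.

In both cases $\int\zeta\le C(br)^{d-\beta}$, and points of $\Omega\setminus B(x,r)$ are at $\rho$-distance at least $r/2$ from $\{\zeta>0\}$. By (8), $G\zeta\le Cb^{d-\beta}\le\theta$ at such points when $b$ is small. △

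Let $S_0=S\cap[-1,2]^d$. The next lemma is the only place where randomness enters Theorem 1.

**Lemma 4.3** *With probability at least $1-n^{-2}$, each dyadic cube of side $\ell$ contains at most $Cn\ell^d$ design points, and for all $x\in S_0$ and $c\in[0,1]$,*

$$\Big|\frac1n\sum_i(Y_i-c)K(x,X_i)-G[(p-c)\mu](x)\Big|\le C\lambda_n. \tag{9}$$

**Proof:** The bound on the counts follows from Bernstein's inequality and $n\ell^d\ge\log n$.

The expression inside the absolute value in (9) is affine in $c$, so it suffices to treat $c=0$ and $c=1$. The summands are bounded by $C\ell^{\beta-d}$. Since $\beta\le d/2$, their second moments are at most

$$C\sum_{j\le J}2^{j(d-2\beta)}\le C\ell^{2\beta-d}\log n .$$

Fix $b>0$. By Bernstein's inequality, at a given $x$ and with probability at least $1-n^{-b}$, the average differs from its mean by at most

$$C\big\{\ell^{\beta-d/2}n^{-1/2}\log n+\ell^{\beta-d}n^{-1}\log n\big\}\le C\lambda_n,$$

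where $C$ depends on $b$. The kernel (5) is constant on cubes of side $\ell$, and the kernel (4) has a Lipschitz constant polynomial in $n$. A union bound over a grid of polynomial size therefore makes the estimate uniform on $S_0$.

The mean is $\int K(x,y)(p(y)-c)\mu(y)\,dy$. It remains to note that $\int_S|K(x,y)-G(x,y)|\,dy\le C\ell^\beta$. For (5) this integral is $\sum_{j>J}2^{-j\beta}$. For (4) it is $\ell^\beta$ times the integral of $|z|^{\beta-d}-(1+|z|^2)^{(\beta-d)/2}$, which is finite because $0<\beta<2$. △

**Proof of Theorem 1:** We work on the event of Lemma 4.3. Fix $c$ and $\lambda\ge A\lambda_n$, where $A\ge1$ will be chosen below. Write $f=\hat f_c$ and $\theta=1/14$.

The optimality condition for (2) is

$$f=\frac1{2\lambda n}\sum_i a_iK(\cdot,X_i), \tag{10}$$

where $-a_i$ is a subgradient of $L_c(Y_i,\cdot)$ at $f(X_i)$. This formula defines $f$ on all of $S$. The negative slope of $L_c(y,\cdot)$ equals $(1-c)y$ on $(-\infty,-1)$, equals $y-c$ on $(-1,1)$, and equals $-c(1-y)$ on $(1,\infty)$. Put $b_i=Y_i-c-a_i$. Then $|a_i|\le1$, $|b_i|\le2$, and

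$$a_i>0\Rightarrow f(X_i)\le1,\qquad a_i<0\Rightarrow f(X_i)\ge-1,\qquad b_i>0\Rightarrow f(X_i)\ge1. \tag{11}$$

*Step 1: replacing point masses by densities.* Let $N_i$ be the Euclidean ball of radius $\ell$ about $X_i$ for (4), and the cube $Q_J(X_i)$ for (5). Then $N_i\subset S_0$. For $v\in[-2,2]^n$ put

$$Tv=\frac1{2\lambda n}\sum_i v_i\frac{1_{N_i}}{|N_i|}.$$

We claim that

$$\sup_S\Big|\frac1{2\lambda n}\sum_iv_iK(\cdot,X_i)-GTv\Big|\le\frac{C\ell^\beta}{\lambda}\le\frac CA. \tag{12}$$

For (5), the difference $G1_{N_i}/|N_i|-K(\cdot,X_i)$ is a constant multiple of $\ell^{\beta-d}1_{N_i}$, and the bound on the counts gives (12).

For (4), the absolute value of this difference at $y$ is at most $C\ell^2(\ell+|y-X_i|)^{\beta-d-2}$. Indeed, when $|y-X_i|\le2\ell$ both terms are at most $C\ell^{\beta-d}$. Otherwise we expand both about $|y-X_i|^{\beta-d}$, and the linear term averages to zero over the ball. The bound on the counts gives, for all $y\in R^d$,

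$$\frac1n\sum_i(\ell+|y-X_i|)^{\beta-d-2}\le C\int_{R^d}(\ell+|z|)^{\beta-d-2}dz\le C\ell^{\beta-2}. \tag{13}$$

This proves (12).

*Step 2: $f$ nearly stays in $[-1,1]$.* Let $F=\sup_S|f|$, which is finite by (10). We have

$$|f(y)-f(X_i)|\le C\sqrt{F/A}\qquad\text{for }y\in N_i. \tag{14}$$

For (5) the left side is zero. For (4), formulas (10) and (13) bound the second derivatives of $f$ by $C/(A\ell^2)$. Then (14) follows from Landau's inequality $\|g'\|_\infty^2\le4\|g\|_\infty\|g''\|_\infty$, applied along lines.

If $Ta(y)>0$, then $y\in N_i$ for some $i$ with $a_i>0$. By (11), (12) and (14),

$$GTa(y)\le1+C\sqrt{F/A}+C/A .$$

Lemma 4.1 extends this bound to all of $S$. The same argument applies to $-Ta$. Using (12) again, we get $F\le1+C\sqrt{F/A}+C/A$, and hence $F\le1+C/\sqrt A$.

*Step 3: removing the noise.* Define

$$\phi=\frac{(p-c)\mu}{2\lambda}-Tb,\qquad u=G\phi .$$

Since $a_i=(Y_i-c)-b_i$, formulas (9), (10) and (12) give $|f-u|\le C/A$ on $S_0$. If $Tb(y)>0$, then $y\in N_i$ for some $i$ with $b_i>0$, so that $f(X_i)\ge1$. In view of Step 2, we can now fix $A$ so large that

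$$f\le1+\theta,\quad |f-u|\le\theta,\quad u\ge-1-\theta\quad\text{on }\Omega;\qquad u\ge1-\theta\quad\text{on }\{Tb>0\}. \tag{15}$$

*Step 4: comparison.* Suppose $t=p(x)-c>C_0\Delta(x)$, where $C_0$ is a large constant. Choose $h\le1$ with $t>C_0\{\omega(x,h)+\lambda h^{-\beta}\}$. Define $r$ by

$$r^\beta=\frac{4C_\theta\lambda}{D_1t}.$$

If $C_0\ge4C_\theta/D_1$, then $r\le h$. Take $\zeta$ from Lemma 4.2, so that $2\zeta\le D_1t/(2\lambda)$. Put

$$e=\frac{|p-p(x)|\,\mu}{2\lambda}1_{B(x,r)},\qquad\psi=2\zeta-e-\phi .$$

Then $G\psi=2G\zeta-Ge-u$. We bound this at a point $y$ where $\psi(y)>0$.

If $Tb(y)>0$, then (15) gives $G\psi(y)\le2-(1-\theta)=1+\theta$.

If $Tb(y)\le0$, then at $y$ we have $0<\psi\le2\zeta-e-(p-c)\mu/(2\lambda)$. The right side vanishes outside $\Omega$. It is nonpositive on $B(x,r)$, because $|p-p(x)|+p-c\ge t$ and $\mu\ge D_1$. So $y\in\Omega\setminus B(x,r)$, and $G\psi(y)\le2\theta+1+\theta$.

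Lemma 4.1 now gives $G\psi(x)\le1+3\theta$. Therefore

$$u(x)\ge2(1-\theta)-Ge(x)-1-3\theta=1-5\theta-Ge(x).$$

Splitting $B(x,r)$ into dyadic shells and using (8),

$$Ge(x)\le\frac C\lambda\sum_{k\ge0}(2^{-k}r)^\beta\,\omega(x,r)\le\frac{C\,\omega(x,h)}{t}\le\frac C{C_0}.$$

This is at most $\theta$ for large $C_0$. By (15), $1/2=1-7\theta\le f(x)\le1+\theta$.

This proves (6) when $p(x)>c$. The other case is symmetric under $(Y,c,f)\mapsto(1-Y,1-c,-f)$. Finally, the integrand in (3) is one for $c<p(x)-C_0\Delta(x)$ and zero for $c>p(x)+C_0\Delta(x)$. This gives the bound on $\hat p$. △

**Proof of Corollary 1:** We have $|\hat p-p|\le C\min\{\Delta,1\}$ and $\lambda\ge n^{-1/2}$. We may assume $\lambda<1/2$.

(a) Put $r_k=2^{-k}h$. Since $|x-y|\le\sqrt d\,\rho(x,y)$,

$$\omega(x,h)\le2^d\sum_{k\ge0}r_k^{-d}\int_{|z|\le\sqrt d\,r_k}|p(x+z)-p(x)|\,1_\Omega(x+z)\,dz .$$

Minkowski's inequality gives $\|\omega(\cdot,h)\|_\pi\le CVh^s$. For $t\ge2\lambda$ take $h=(2\lambda/t)^{1/\beta}$. Then

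$$|\{\Delta>t\}|\le|\{\omega(\cdot,h)>t/2\}|\le C(Vh^s/t)^\pi\le C(\tau/t)^{q_0}.$$

The left side is also at most one, so we may replace $q_0$ by $q_1=\min\{q,q_0\}$. Hence

$$\int\min\{\Delta,1\}^q\le(2\lambda)^q+C\tau^{q_1}\int_{2\lambda}^1t^{q-q_1-1}dt\le C(\lambda^q+\tau^{q_1}\log n).$$

(b) For $x\in Q\in\Pi$, take $h$ to be the side of $Q$. Then

$$\Delta(x)\le|p-g|(x)+\sup_jE_j|p-g|(x)+\lambda|Q|^{-1/2}.$$

Square, integrate, and apply Doob's maximal inequality.

(c) Let $t(x)$ be the smaller of one and the distance from $x$ to the nearest jump. Then $\Delta(x)\le\lambda t(x)^{-1/2}$, and $\int\min\{1,\lambda^2/t(x)\}\,dx\le C(k+1)\lambda^2\log n$. △

**Proof of Proposition 1:** Let $\varphi_1,\dots,\varphi_N$ be copies of a fixed nonzero function $\varphi:\Omega\to[0,1]$, rescaled to disjoint dyadic cubes of side $h$. Put $p_\vartheta=1/2+\sum_k\vartheta_k\varphi_k$.

Suppose that $t\le1/4$ and $nh^dt^2\le1$. For $\vartheta\in\{-t,t\}^N$, changing one coordinate changes the law of the sample by a bounded Kullback–Leibler divergence. Assouad's lemma (Tsybakov 2009, Section 2.7) then shows that every estimator $T$ satisfies

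$$2^{-N}\sum_{\vartheta\in\{-t,t\}^N}E_\vartheta\|T-p_\vartheta\|_q^q\ge C^{-1}Nh^dt^q . \tag{16}$$

(a) Take $\varphi$ smooth with support inside the open cube. Then $p_\vartheta\in\mathcal N(s,\pi,V)$ as soon as $Ct(Nh^d)^{1/\pi}h^{-s}\le V$. Let $a$ be a small constant. The choice $h\sim n^{-1/(2s+d)}$, $N=h^{-d}$, $t=ah^s$ gives the lower bound $C^{-1}n^{-sq/(2s+d)}$. This suffices when $q\le\pi(1+2s/d)$. If $s\pi\le d$, the choice $h\sim n^{-1/d}$, $N=\lfloor h^{s\pi-d}\rfloor$, $t=a$ also gives $C^{-1}n^{-s\pi/d}$.

(b) We use the quadratic hull idea of Donoho, Liu and MacGibbon (1990). Take $\varphi=1$, $N=h^{-d}$ and $a=\min\{1/4,V/(2d)\}$, where $h\sim n^{-1/(d+1)}$ and $nh^{d+1}\le1$. Consider two priors on $\vartheta$.

Under the first, $h^{1-d}$ coordinates are chosen at random and given independent symmetric values $\pm a$, and the others are zero. Then $p_\vartheta\in BV(V)$. Under the second, all coordinates take independent symmetric values $\pm a\sqrt h$. Both priors have mean zero and covariance $a^2h$ times the identity.

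Given the design, the integrated squared bias of a linear estimator is a quadratic polynomial in $\vartheta$. So it has the same average under both priors. Its integrated variances under the two priors differ by a factor of at most $4/3$, since $3/16\le p_\vartheta(1-p_\vartheta)\le1/4$. By (16), the average risk under the second prior is at least $C^{-1}a^2h$. The same order therefore holds under the first. △

We now prepare the proof of Theorem 2. The idea is to bound the stochastic error on a partition that becomes finer as $p$ moves away from $c$. Blaschzyk and Steinwart (2022) treat regions near and far from the decision boundary separately for SVMs trained on cells. Here the SVM is global, and the partition appears only in the proof.

Put $\varepsilon=(\log n)/n$. For a dyadic cube $Q$ of side $h_Q$, let $\delta_Q=(\varepsilon/|Q|)^{1/2}$. Let $|f|_{m,Q}$ be the Sobolev seminorm of order $m$ on $Q$, in the Slobodeckij form if $m$ is not an integer. For disjoint cubes, $\sum_Q|f|_{m,Q}^2\le C\|f\|_K^2$. Write $P$ and $P_n$ for the true and empirical distributions, and $L_c(f)$ for the function $(x,y)\mapsto L_c(y,f(x))$.

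**Lemma 4.4** *Under Assumptions 1 and 2, for each $b>0$ there is a constant $C_1\ge1$ with the following property. Fix $c$, a partition of $\Omega$ into dyadic cubes with $\delta_Q\le1$, and a function $\sigma$ equal to $1$ or to $-1$ on each cube. With probability at least $1-n^{-b-1}$, every $f$ with $\|f\|_K\le n^b$ satisfies*

$$|(P_n-P)[L_c(f)-L_c(\sigma)]|\le C_1\sum_Q\delta_Q\Big\{\int_Q|f-\sigma|\,\mu\,dx+h_Q^{m+d/2}|f|_{m,Q}\Big\}+\frac{C_1}n .$$

**Proof:** Let $\|v\|_Q$ be the $H^m$ norm of $v$ after $Q$ is rescaled to the unit cube. The Sobolev embedding and the usual equivalence of norms on the unit cube give

$$\sup_Q|v|\le C\|v\|_Q,\qquad\|v\|_Q\le C\Big\{|Q|^{-1}\int_Q|v|\,dx+h_Q^{m-d/2}|v|_{m,Q}\Big\}. \tag{17}$$

In particular $\|\cdot\|_Q$ is a reproducing kernel Hilbert norm whose kernel is bounded by $C$. Define

$$Z_Q(r)=\sup_{\|v\|_Q\le r}\big|(P_n-P)\{[L_c(\sigma+v)-L_c(\sigma)]1_Q\}\big|.$$

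The loss is Lipschitz with constant one. Symmetrization, the contraction inequality and the Cauchy–Schwarz inequality in the Hilbert space give $EZ_Q(r)\le Cr(|Q|/n)^{1/2}$.

The functions in the supremum are bounded by $Cr$ and have variance at most $Cr^2|Q|$. By Talagrand's inequality in Bousquet's form (Boucheron, Lugosi and Massart 2013, Chapter 12), with probability at least $1-e^{-t}$,

$$Z_Q(r)\le Cr\big\{(|Q|/n)^{1/2}+(|Q|t/n)^{1/2}+t/n\big\}.$$

Take $t$ to be a large multiple of $\log n$. As $\varepsilon\le|Q|$, the right side is at most $Cr|Q|\delta_Q$.

Apply this simultaneously to all cubes, of which there are at most $n$, and to the radii $r=2^k/n$, $0\le k\le C\log n$. If $\|f\|_K\le n^b$, then $\|f-\sigma\|_Q\le Cn^b$. So one of these radii lies between $\|f-\sigma\|_Q$ and $2\|f-\sigma\|_Q+1/n$. Now use (17), note that $|f-\sigma|_{m,Q}=|f|_{m,Q}$, and sum over $Q$. △

**Proof of Theorem 2:** Put $w=\varepsilon^{1/(d+\kappa)}$, so that $\lambda=w^{2m}$. Integrals in $c$ are over $[D_3,1-D_3]$. Comparing with $f=0$ in (2) gives $\|\hat f_c\|_K\le\lambda^{-1/2}\le n^m$. Let $C_1$ be the constant of Lemma 4.4 for $b=m$.

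*Step 1: reduction to the hinge risk.* Let $\mathcal E_c(f)=P[L_c(f)-L_c(\eta_c)]$, and let $\bar f$ be the truncation of $f$ to $[-1,1]$. Direct calculation gives

$$\mathcal E_c(f)=\int\big\{|p-c|\,|\bar f-\eta_c|+W\,(|f|-1)_+\big\}\mu\,dx, \tag{18}$$

where $W=c(1-p)$ if $f>1$, and $W=(1-c)p$ otherwise. In either case $W\ge D_3^2$.

At each $x$, the costs $c$ with $\mathrm{sign}\,\hat f_c(x)\ne\eta_c(x)$ include a set of measure $|\tilde p(x)-p(x)|$ lying on one side of $p(x)$. The integral of $|p(x)-c|$ over such a set is at least $(\tilde p(x)-p(x))^2/2$. Hence

$$\|\tilde p-p\|_2^2\le\frac2{D_1}\int\mathcal E_c(\hat f_c)\,dc. \tag{19}$$

*Step 2: approximation of the Bayes rules.* Extend $p$ to $R^d$ by repeated reflection, and $\eta_c$ with it. Since $\int|\eta_c(x)-\eta_c(y)|\,dc=2|p(x)-p(y)|$, we have

$$\iint_\Omega|\eta_c(x+z)-\eta_c(x)|^i\,dx\,dc\le C|z|,\qquad i=1,2. \tag{20}$$

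Let $\varphi$ be a smooth probability density supported in the unit ball. Put $\varphi_j=2^{jd}\varphi(2^j\cdot)$ and $v_{j,c}=\eta_c*(\varphi_j-\varphi_{j-1})$.

Each derivative of order $k\ge0$ of $\varphi_j-\varphi_{j-1}$ has integral zero, has $L_1$ norm at most $C2^{jk}$, and is supported in a ball of radius $2^{1-j}$. So (20) and the Cauchy–Schwarz inequality give

$$\int\|v_{j,c}\|^2_{H^k(\Omega)}dc\le C2^{j(2k-1)}$$

for each integer $k\ge0$. By interpolation this also holds with $k=m$.

Choose $j_1$ with $2^{-j_1}\sim w$, and put $f_c^0=\eta_c*\varphi_{j_1}=\eta_c*\varphi_0+\sum_{j=1}^{j_1}v_{j,c}$. As $m>1/2$, the triangle inequality gives $\int\|f_c^0\|_K^2\,dc\le Cw^{1-2m}$. Also $|f_c^0|\le1$, so (18) and (20) give $\int\mathcal E_c(f^0_c)\,dc\le Cw$. Thus

$$\int A_c\,dc\le Cw,\qquad\text{where }A_c=\mathcal E_c(f_c^0)+\lambda\|f_c^0\|_K^2. \tag{21}$$

*Step 3: a partition adapted to $p$.* We use the subdivision scheme of Birman and Solomjak (1967). Let $h_1$ be the smallest dyadic side for which $C_1\delta_Q\le D_3^2/2$, so that $h_1^d\sim\varepsilon$. Let $h_0$ be dyadic with $h_0^d\sim\varepsilon/w$. For large $n$ we have $h_1\le h_0\le1$.

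Write $p_Q$ for the mean of $p$ on $Q$. Start with the cubes of side $h_0$. Split a cube into its $2^d$ children whenever its side exceeds $h_1$ and $\int_Q(p-p_Q)^2>\varepsilon$. Let $\Pi$ be the final partition, and let $g=p_R$ on each $R\in\Pi$.

Let $V_Q$ be the total variation of $p$ in the interior of $Q$. For $d\ge2$, the Sobolev–Poincaré inequality and $|p-p_Q|\le1$ give

$$\int_Q(p-p_Q)^2\le\int_Q|p-p_Q|^{d/(d-1)}\le CV_Q^{d/(d-1)} .$$

For $d=1$ we have $\int_Q(p-p_Q)^2\le h_0V_Q^2$. Now $w\ge\varepsilon^{1/d}$, and for $d=1$ also $w^{3/2}\ge\varepsilon$, because $\kappa\ge2/3$. It follows in all cases that a cube which is split has $V_Q\ge C^{-1}\varepsilon/w$.

So at most $Cw/\varepsilon$ cubes are split at each of the $O(\log n)$ levels. The initial number of cubes is also at most $Cw/\varepsilon$. A final cube of side greater than $h_1$ contributes at most $\varepsilon$ to $\|p-g\|_2^2$. By the $L_1$ Poincaré inequality, the cubes of side $h_1$ contribute at most $Ch_1\le Cw$ in total. Therefore

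$$\|p-g\|_2^2+\varepsilon\,\#\Pi\le Cw\log n. \tag{22}$$

*Step 4: a refinement for each cost.* Fix $c$, and put $z=|g-c|$ and $\sigma=\mathrm{sign}(g-c)$. Both are constant on each $R\in\Pi$. If $z<4C_1\delta_R$, keep $R$ whole. Otherwise divide $R$ into equal dyadic cubes $Q$, with the smallest side in $[h_1,h_R]$ for which $4C_1\delta_Q\le z$.

Let $h_c(x)$ and $\delta_c(x)$ be the values of $h_Q$ and $\delta_Q$ for the resulting cube that contains $x$. From the construction and $z\le1$,

$$h_c(x)\le C\min\{h_0,\ (\varepsilon/z^2)^{1/d}\}. \tag{23}$$

Let $U_c$ be the set where $|p-c|<2C_1\delta_c$ or $\sigma\ne\eta_c$. If $4C_1\delta_c\le z$ at a point of $U_c$, then $|p-g|\ge z/2$ there. So on each $R\in\Pi$,

$$\delta_c1_{U_c}\le\delta_R1\{z<4C_1\delta_R\}+z\,1\{z\le2|p-g|\}.$$

The integral of the right side in $c$ is at most $C\{\delta_R^2+(p-g)^2\}$. Since $\delta_R^2|R|=\varepsilon$, formula (22) gives

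$$\iint_{U_c}\delta_c\,dx\,dc\le Cw\log n. \tag{24}$$

*Step 5: the stochastic error.* By the definition of $\hat f_c$,

$$\mathcal E_c(\hat f_c)+\lambda\|\hat f_c\|_K^2\le A_c+(P-P_n)[L_c(\hat f_c)-L_c(\sigma)]+(P_n-P)[L_c(f_c^0)-L_c(\sigma)]. \tag{25}$$

The last term has mean zero. To the term before it we apply Lemma 4.4, with the nonrandom partition of Step 4. That term is always at most $Cn^m$, so the exceptional event contributes at most $C/n$ to its expectation.

For any $f$ we have $|f-\sigma|\le(|f|-1)_++|\bar f-\sigma|$, and $C_1\delta_c\le W/2$. Outside $U_c$ we have $\sigma=\eta_c$ and $C_1\delta_c\le|p-c|/2$. Hence (18) gives

$$C_1\int\delta_c|f-\sigma|\,\mu\,dx\le\frac12\mathcal E_c(f)+C\int_{U_c}\delta_c\,dx .$$

By the Cauchy–Schwarz inequality,

$$C_1\sum_Q\delta_Qh_Q^{m+d/2}|f|_{m,Q}\le\lambda\|f\|_K^2+\frac{C\varepsilon}\lambda\int h_c^{2m-d}dx .$$

Insert these two bounds in (25), take expectations, and integrate in $c$. By (21), (23) and (24),

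$$\int E\,\mathcal E_c(\hat f_c)\,dc\le Cw\log n+CI,\qquad I=\frac\varepsilon\lambda\int_0^1\min\{h_0,(\varepsilon/z^2)^{1/d}\}^{2m-d}dz .$$

If $m<3d/4$, then $\kappa=d/(2m)$, and $z^{2-4m/d}$ is integrable at zero. So

$$I\le C\varepsilon^{2m/d}w^{-2m}=Cw .$$

If $m\ge3d/4$, then $\kappa=1-d/(4m)$. Splitting the integral at $z=\sqrt w$ gives

$$I\le C\varepsilon\,w^{-2m}\,w^{1/2}(\varepsilon/w)^{2m/d-1}\log n=Cw\log n .$$

The theorem now follows from (19). △

**Proof of Theorem 3:** The Besov spaces on $\Omega$ decrease as $\pi$ increases, so we may take $\pi=\max\{1,2d/(d+2)\}$. Note that $\pi<2$.

There are continuous functions $p_j$, polynomial of degree at most $k$ in each variable on the dyadic cubes of side $2^{-j}$, with $\|p-p_j\|_\pi\le C2^{-js}$ (DeVore and Popov 1988). Every function $v$ of this form satisfies the inverse inequality $\|\nabla v\|_\pi\le C2^j\|v\|_\pi$. Apply it to the successive differences $p_{j+1}-p_j$ and sum, using $s>1$. This gives $\|\nabla(p-p_j)\|_\pi\le C2^{-j(s-1)}$. From now on $2^{-j}=h$.

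For each cube $Q$ of side $h$, let $\Phi_Q$ be the vector of the monomials in question, rescaled to $Q$. Let $\mathcal A$ be the event that, in the first sample, each $Q$ contains at most $Cnh^d$ points, and each matrix $\sum_{X_i\in Q}\Phi_Q(X_i)\Phi_Q(X_i)^T$ has smallest eigenvalue at least $C^{-1}nh^d$. Since $nh^d$ grows as a power of $n$, Bernstein's inequality for the counts and the matrix entries gives $Pr(\mathcal A^c)\le Cn^{-2}$.

Let $g^*$ be the piecewise least squares fit. On $\mathcal A$ we have $|g^*|\le C$, and the normal equations give

$$\sup_Q|g^*-p_j|\le\frac C{nh^d}\Big\{\Big|\sum_{X_i\in Q}[Y_i-p(X_i)]\Phi_Q(X_i)\Big|+\sum_{X_i\in Q}|p-p_j|(X_i)\Big\}.$$

The first sum has second moment at most $Cnh^d$. For the second we use Jensen's inequality and the bound on the counts. This yields

$$E\,1_{\mathcal A}\|g^*-p_j\|_\pi^\pi\le C\{(nh^d)^{-\pi/2}+h^{s\pi}\}\le Ch^{s\pi}.$$

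The map from $g^*$ to $\hat g$ is linear and leaves $p_j$ unchanged. By equivalence of norms on polynomials, it is bounded in $L_\pi$ and in $L_\infty$, uniformly in $h$. Hence $M\le C$ on $\mathcal A$. Put $\hat V=\|\nabla(p-\hat g)\|_\pi$. The inverse inequality gives

$$E\,1_{\mathcal A}\hat V^\pi\le Ch^{(s-1)\pi}.$$

Given the first sample, the transformed responses lie in $[0,1]$. Their regression function $(p-\hat g+M)/(2M)$ belongs to $\mathcal N(1,\pi,\hat V)$. Apply Corollary 1(a) with $q=2$, noting that $q_0=\pi(1+2/d)\ge2$. On $\mathcal A$, with conditional probability at least $1-n^{-2}$,

$$\|\check p-p\|_2^2\le C(\log n)\big\{\lambda^2+\lambda^{4/(d+2)}\hat V^{2d/(d+2)}\big\}.$$

The error is always at most one. Take expectations, using Jensen's inequality with $2d/(d+2)\le\pi$, and recall that $\lambda\sim n^{-1/2}\log n$. The power of $1/n$ in the second term is

$$\frac2{d+2}+\frac{2d(s-1)}{(d+2)(2s+d)}=\frac{2s}{2s+d},$$

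and the logarithmic factors are at most $(\log n)^3$. △

## References

[1] Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR Sbornik* **2** 295-317.

[2] Blanchard, G., Bousquet, O. and Massart, P. (2008). Statistical performance of support vector machines. *Ann. Statist.* **36** 489-531.

[3] Blaschzyk, I. and Steinwart, I. (2022). Improved classification rates for localized SVMs. *J. Mach. Learn. Res.* **23**.

[4] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[5] Cabannes, V. and Vigogna, S. (2023). A case of exponential convergence rates for SVM. *Proc. AISTATS*, PMLR **206**.

[6] Chambolle, A. (2005). Total variation minimization and a class of binary MRF models. *Proc. EMMCVPR*, 136-152.

[7] del Álamo, M., Li, H. and Munk, A. (2021). Frame-constrained total variation regularization for white noise regression. *Ann. Statist.* **49** 1318-1346.

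[8] DeVore, R. A. and Popov, V. A. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* **305** 397-414.

[9] DeVore, R. A. and Sharpley, R. C. (1984). Maximal functions measuring smoothness. *Mem. Amer. Math. Soc.* **47**.

[10] Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* **25** 1870-1911.

[11] Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425-455.

[12] Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879-921.

[13] Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416-1437.

[14] Grauman, K. and Darrell, T. (2007). The pyramid match kernel: efficient learning with sets of features. *J. Mach. Learn. Res.* **8** 725-760.

[15] Hayakawa, S. and Suzuki, T. (2020). On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. *Neural Networks* **123** 343-361.

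[16] Hu, A. J., Green, A. and Tibshirani, R. J. (2022). The Voronoigram: minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514.

[17] Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer, New York.

[18] Landkof, N. S. (1972). *Foundations of Modern Potential Theory*. Springer, Berlin.

[19] Langford, J. and Zadrozny, B. (2005). Estimating class membership probabilities using classifier learners. *Proc. AISTATS*.

[20] Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25** 929-947.

[21] Lin, Y. (2000). On the support vector machine. Technical Report 1029, Department of Statistics, University of Wisconsin, Madison.

[22] Lin, Y., Lee, Y. and Wahba, G. (2002). Support vector machines for classification in nonstandard situations. *Machine Learning* **46** 191-202.

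[23] Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* **25** 387-413.

[24] Marron, J. S. (1983). Optimal rates of convergence to Bayes risk in nonparametric discrimination. *Ann. Statist.* **11** 1142-1155.

[25] Sadhanala, V., Wang, Y.-X. and Tibshirani, R. J. (2016). Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. *Advances in Neural Information Processing Systems* **29**.

[26] Steinwart, I. and Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.* **35** 575-607.

[27] Suzuki, T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. *Proc. ICLR*.

[28] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[29] Wang, J., Shen, X. and Liu, Y. (2008). Probability estimation for large-margin classifiers. *Biometrika* **95** 149-167.
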